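# Known-Target Causal Scores Can Need Exponentially More Evaluations than Unknown-Target Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Brouillard et al. proposed two likelihood scores for learning a causal graph from interventional data. One fixes the intervention targets at their true values, and the other optimizes over them. They proved that exact maximization of either score identifies the graph up to interventional equivalence. We determine how many local scores this maximization must evaluate, for finite-valued variables, imperfect interventions, unrestricted conditionals and exact population scores.

With one intervention on each of $d\ge3$ variables, the known-target score consists of $d2^{d-1}$ local scores. We show that an always-correct algorithm that sees only these must evaluate all but at most $d$ of them on some instance. With $2^{o(d)}$ evaluations, its worst-case error is asymptotically no better than that of a random ordering. In contrast, $3d^2$ evaluations suffice for the unknown-target score. The lower bound comes from strictly positive, faithful models whose graphs differ but whose local scores agree in every entry except one. These models are complete DAGs over a large finite alphabet.

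## 1 Introduction

Score-based causal discovery separates two tasks. One first designs a score whose maximizer is the true graph, and then gives it to an optimizer. A guarantee for the first task is useful to the extent that the second can be carried out.

For interventional data, Brouillard et al. [1] gave such a guarantee without restricting the form of the causal mechanisms. Their method, DCDI, fits one conditional per node and shares it across the experiments that do not target that node. Under faithfulness and regularity conditions, every maximizer of the resulting score is interventionally equivalent to the true graph. The same holds when the targets are unknown and are optimized together with the graph. Both theorems assume exact global maximization.

One could hope to strengthen them with a guarantee for an efficient search. The most favorable case is an intervention on every node, since the graph is then unique and quadratically many statistical tests recover it. The greedy algorithm GIES is known to be inconsistent [13], but that leaves room for a better optimizer. Hardness results for arbitrary scores do not settle the matter either, because a score that comes from a faithful causal model is not arbitrary.

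In this work, we show that the known-target theorem of [1] admits no such strengthening under its own assumptions, for algorithms that access the data through local scores. The unknown-target theorem does admit one in this favorable case. Thus building correct knowledge of the targets into the objective can make it exponentially harder to optimize.

### 1.1 Contributions

All results concern population scores, finite alphabets and imperfect interventions. Each node is the sole target of some intervention. The lower bounds also require that all nodes are targeted equally often.

- We construct one table of local scores such that, for each of its entries, changing that entry alone gives the table of a strictly positive, faithful model. For all but $d$ entries, the true graph changes too (Theorem 1, Section 3.1).
- We deduce that exhaustive evaluation is optimal up to $d$ queries, and up to a constant factor for bounded-error algorithms. We also show that $2^{o(d)}$ queries give asymptotically chance-level accuracy in the worst case (Theorem 2, Section 3.2).
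- We observe that $2dK+\binom d2$ evaluations maximize the unknown-target score, where $K$ is the number of environments (Theorem 3, Section 3.3).

## 2 Background and related work

### 2.1 Definitions

**Causal models.** Let $V=[d]$ with $d\ge3$, and let $X_1,\dots,X_d$ take values in a finite alphabet. We write $T+j$ for $T\cup\{j\}$ and $T-j$ for $T\setminus\{j\}$. An interventional family is a list $\mathcal I^*=(I_1,\dots,I_K)$ of subsets of $V$ with $I_1=\emptyset$. A *model* with DAG $\mathcal G^*$ is a tuple of distributions

$$p^{(k)}(x)=\prod_{j}q^{(k)}_j\big(x_j\mid x_{\pi_j^{\mathcal G^*}}\big),\qquad q_j^{(k)}=q_j^{(1)}\ \text{ whenever } j\notin I_k,$$

where $\pi_j^{\mathcal G^*}$ is the parent set of $j$. We call $k$ the *environment*.

**Faithfulness.** Following [14], augment $\mathcal G^*$ with a node $\zeta_k$ pointing to the members of $I_k$, for each $k\ge2$. A model is $\mathcal I^*$-*faithful* [1, Assumption 2] if:

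1. every conditional independence of $p^{(1)}$ is a d-separation of $\mathcal G^*$;
2. $p^{(k)}(x_A\mid x_B)\ne p^{(1)}(x_A\mid x_B)$ whenever $A$ is d-connected to $\zeta_k$ given $B$ and the other $\zeta$'s.

We call a model *regular* if it is $\mathcal I^*$-faithful and strictly positive.

**Balanced families.** A family is *balanced* if it contains every singleton and each node lies in the same number of targets. The main example is $(\emptyset,\{1\},\dots,\{d\})$. The family of all $2^d$ subsets is another.

### 2.2 The cost of causal structure learning

**Score-based methods.** For observational data, GES is consistent under faithfulness [2]. Hauser and Bühlmann [6] adapted it to known targets and left the consistency of the resulting algorithm, GIES, open. Wang et al. [13] answered negatively with a seven-node Gaussian example with perfect interventions. That is the closest predecessor of our lower bound. It concerns one search procedure, whereas ours concerns every procedure, in the setting of imperfect interventions and unrestricted conditionals.

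**Exact optimization.** Dynamic programming maximizes a decomposable score after reading its $d2^{d-1}$ local scores [11]. The hardness results of [5, 10] choose these scores freely. The large-sample NP-hardness result of [3] uses distributions with hidden variables, which need not be faithful to a DAG on the observed ones.

**Constraint-based methods.** Building on [16], Franquesa Monés et al. [4] show that $2^{\Omega(\omega)}$ independence tests are needed, where $\omega$ is the size of the largest undirected clique of the essential graph. Our Theorem 2(a) uses the same adversary principle, in which an unasked query conceals a second model. In our instances, however, the interventions orient every edge and few tests suffice, so the difficulty is specific to the score.

### 2.3 The two scores of DCDI

The results of [1] cover discrete variables [1, Appendix A.1]. We use softmax outputs and networks wide enough to represent every strictly positive conditional on the alphabet. Every regular model then satisfies Assumptions 1–4 of [1]: capacity, faithfulness, positivity and finite entropy.

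Suppose node $j$ has parents $T$, has its own conditional in each environment of $Q\subseteq\{2,\dots,K\}$, and shares one conditional across the others. Its maximized expected log-likelihood is the *local score*

$$u(j,T,Q)=-\sum_{k\in Q}H_{p^{(k)}}(X_j\mid X_T)-(K-|Q|)\,H_{\bar p}(X_j\mid X_T),\tag{1}$$

where $H$ is entropy in nats and $\bar p$ is the average of the $p^{(k)}$ with $k\notin Q$. Fixing the true targets gives

$$s(j,T):=u\big(j,T,\{k:j\in I_k\}\big),\qquad T\subseteq V-j.$$

We call $s$ the *table* of the model. For a DAG $\mathcal G$ and a candidate family $\mathcal I=(I'_1,\dots,I'_K)$ with $I'_1=\emptyset$, the two scores of [1] are

$$\mathcal S_{\mathcal I^*}(\mathcal G)=\sum_j s(j,\pi_j^{\mathcal G})-\lambda|\mathcal G|,$$

$$\mathcal S(\mathcal G,\mathcal I)=\sum_j u\big(j,\pi_j^{\mathcal G},\{k:j\in I'_k\}\big)-\lambda|\mathcal G|-\lambda_R\sum_k|I'_k|.$$

If $\mathcal I^*$ contains every singleton, each interventional equivalence class consists of one DAG. Theorems 1 and 2 of [1] then say that, for a regular model and small enough positive penalties, the unique maximizers are $\mathcal G^*$ and $(\mathcal G^*,\mathcal I^*)$, respectively.

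## 3 The cost of exact score maximization

In this section, we present the construction, derive the lower bounds, and compare them with the unknown-target score.

### 3.1 One table for many causal orders

For an ordering $\sigma$ of $V$, let $P_j$ be the set of predecessors of $j$, and let $\mathcal G_\sigma$ be the complete DAG with parent sets $P_j$. A set $Z\subseteq V$ *cuts* $\sigma$ if every maximal run of consecutive nodes outside $Z$ is increasing. Let $e_{j,T}$ be the table with a one in entry $(j,T)$ and zeros elsewhere.

**Theorem 1 (Hiding a causal order).** *Let $\mathcal I^*$ be balanced. There are a finite alphabet and a table $s_0$ with the following property. Whenever $Z$ cuts $\sigma$, some regular model on this alphabet with DAG $\mathcal G_\sigma$ has table exactly*

$$s=s_0+\sum_{z\in Z}\gamma_z\,e_{z,P_z},\qquad\gamma_z>0.$$

*If $Z=\{z\}$, then $\gamma_z\ge\frac34\log d$, and an intervention with target $\{z\}$ changes the marginal of every node after $z$ by more than $1/2$ in total variation.*

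*Proof idea.* Secret sharing lets us prescribe what each set of variables reveals about the environment. Up to terms that score all orderings equally, the resulting tables generate a convex cone. We show that if the entry $(z,P_z)$ may be raised without bound, every entry is unconstrained unless it occurs in an ordering that places $z$ right after $P_z$. The key step combines a strong intervention with a weak one. Because environments are pooled in (1), the two interact at first order, with a sign that we control. One fixed table then gives an interior point of the cone for every $(\sigma,Z)$. A fixed-point argument adds positivity and faithfulness without changing the table. See Appendix A.2. $\square$

Taking $Z=\emptyset$ shows that $s_0$ is itself the table of a regular model, with order $1,\dots,d$. For any entry $(z,S)$, the set $\{z\}$ cuts the ordering

$$\sigma_{z,S}:=(S\text{ in increasing order},\ z,\ \text{the rest in increasing order}).$$

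The corresponding model has the same local scores as the first one, except at $(z,S)$. Yet the intervention on $z$ is far from weak: univariate comparisons with a constant effect size separate $S$ from the nodes after $z$.

### 3.2 Interventions with known targets

A *table algorithm* adaptively queries exact entries of $s$ and outputs a graph. It may use randomness and unlimited computation. It may also know $\mathcal I^*$, the alphabet, and that $\mathcal G^*$ is complete. Any greedy, order-based or sampling method that accesses the data only by evaluating $\mathcal S_{\mathcal I^*}$ or its local terms is a table algorithm. We write SHD for the number of node pairs on which the output and $\mathcal G^*$ differ.

**Theorem 2 (Query lower bounds).** *Let $\mathcal I^*$ be balanced, and use the alphabet of Theorem 1.*

*(a) Suppose a table algorithm returns $\mathcal G^*$ with probability at least $1-\delta$ on every regular model. Then on some regular model its expected number of queries is at least*

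$$(1-2\delta)\,(d2^{d-1}-d).$$

*(b) Suppose a table algorithm makes at most $q$ queries. Let $2\le m<d$ and $N=d-m+1$. Then on some regular model with a complete DAG,*

$$\mathbb E[\mathrm{SHD}]\ge\Big(\frac12-\frac1{2m}-q\,(1-1/m)^{N}\Big)\binom N2 .$$

*Proof idea.* An algorithm behaves as it does on $s_0$ until it queries an altered entry. For (a), we alter one entry. For (b), we split the nodes into $m$ random blocks and alter $m-1$ entries. See Appendix A.3. $\square$

The table has $d2^{d-1}$ entries, so for $\delta=0$ part (a) is tight up to $d$ queries. In part (b), if $q=2^{o(d)}$, letting $m$ grow slowly gives $\mathbb E[\mathrm{SHD}]\ge(\frac12-o(1))\binom d2$. On these instances, a uniformly random ordering achieves $\frac12\binom d2$ with no queries.

**Continuous relaxations.** The bounds also apply to methods that learn a distribution over graphs from the scores of sampled graphs. They do not apply to methods that inspect samples or network internals, such as the straight-through gradient used in the implementation of DCDI. A general guarantee of efficiency for such a method would have to use more than evaluations of its objective on graphs.

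### 3.3 Interventions with unknown targets

**Theorem 3 (Few evaluations suffice).** *Suppose $\mathcal I^*$ contains every singleton. A deterministic algorithm that is not given $\mathcal I^*$ returns $(\mathcal G^*,\mathcal I^*)$ on every regular model, with any DAG, using at most $2dK+\binom d2$ values of $u$. For $\mathcal I^*=(\emptyset,\{1\},\dots,\{d\})$, this is at most $3d^2$.*

*Proof idea.* A difference of two values of $u$ tests an invariance or a conditional independence. Changes in marginals give a topological order, and the parents and targets follow. See Appendix A.4. $\square$

The algorithm itself is standard; ordering variables by changes in marginals goes back to Tian and Pearl [12]. Its role is to explain the separation. The unknown-target score can be evaluated at a deliberately wrong family in which node $j$ is always targeted. This reveals the best possible fit for given parents, and hence whether sharing the conditional loses anything. The known-target table omits this reference value. A learner who knows the targets and has the data can of course still compute it.

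## 4 An example

The following binary model shows the basic effect. Take $\mathcal I^*=(\emptyset,\{1\},\dots,\{d\})$ and partition $V$ into $S$, $\{z\}$ and $R$. Let $F=1$ under the intervention on $z$ and $F=0$ otherwise. Let $X_i$, $i\in S$, be independent fair bits, and set

$$X_z=F\oplus\bigoplus_{i\in S}X_i,\qquad X_r=X_z\oplus\bigoplus_{i\in S}X_i\quad(r\in R).$$

A set of variables determines $F$ if it contains $S+z$ or meets $R$. Otherwise it reveals nothing about $F$.

Along any ordering, $F$ therefore becomes known at exactly one node. If that node is $z$, the fit is perfect. If not, its shared conditional loses the same amount of likelihood whichever node it is. The node is $z$ exactly when the predecessors of $z$ are $S$. Hence all orderings tie, except those that guess $S$ exactly.

This example does not prove a lower bound. It is neither positive nor faithful, and its individual local scores reveal $S$. A generic perturbation would restore faithfulness but could leak the order through other entries. Theorem 1 removes all these leaks exactly.

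## 5 Conclusion

The two identification theorems of [1] have the same assumptions, but their optimization problems differ exponentially in query complexity. With one imperfect intervention per node, maximizing the known-target score can require essentially all of its local scores. Quadratically many suffice for the unknown-target score.

Our hard instances are complete DAGs, and their alphabet grows with $d$. We do not know the query complexity for binary variables, for the score specialized to perfect interventions, or for unbalanced families.

## Broader impact

This is a worst-case theoretical result and does not predict performance on a particular data set. It suggests that fitting separate conditionals for each environment can help a search even when the targets are known.

## References

[1] P. Brouillard, S. Lachapelle, A. Lacoste, S. Lacoste-Julien, and A. Drouin. Differentiable causal discovery from interventional data. *NeurIPS*, 2020.

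[2] D. M. Chickering. Optimal structure identification with greedy search. *JMLR*, 3, 2002.

[3] D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 5, 2004.

[4] M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

[5] J. Harviainen, K. Rychkova, and M. Koivisto. Quantum speedups for Bayesian network structure learning. arXiv:2305.19673.

[6] A. Hauser and P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR*, 13, 2012.

[7] M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. *IEEE Globecom*, 1987.

[8] F. Matúš. Two constructions on limits of entropy functions. *IEEE Trans. Inf. Theory*, 53, 2007.

[9] C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

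[10] S. Ordyniak and S. Szeider. Parameterized complexity results for exact Bayesian network structure learning. *JAIR*, 46, 2013.

[11] T. Silander and P. Myllymäki. A simple approach for finding the globally optimal Bayesian network structure. *UAI*, 2006.

[12] J. Tian and J. Pearl. Causal discovery from changes. *UAI*, 2001.

[13] Y. Wang, L. Solus, K. D. Yang, and C. Uhler. Permutation-based causal inference algorithms with interventions. *NeurIPS*, 2017.

[14] K. D. Yang, A. Katcoff, and C. Uhler. Characterizing and learning equivalence classes of causal DAGs under interventions. *ICML*, 2018.

[15] R. W. Yeung. A new outlook on Shannon's information measures. *IEEE Trans. Inf. Theory*, 37, 1991.

[16] J. Zhang, K. Shiragur, and C. Uhler. Membership testing in Markov equivalence classes via independence queries. *AISTATS*, 2024.

# Appendix

## A Theory

### A.1 Foundations: potentials and secret sharing

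In A.1–A.3, the family $\mathcal I^*$ is balanced. Let $E_j=\{k:j\notin I_k\}$. These sets have a common size $n\ge d$. For each node $a$, fix an environment $k_a$ with target $\{a\}$. Let $h$ be the binary entropy function and put

$$c:=n\,h(1/n)\ge\log n\ge\log d.$$

Fix an ordering $\sigma$. A *$\sigma$-model* is a model with DAG $\mathcal G_\sigma$ on any finite alphabet, not necessarily positive or faithful. Its table is defined by (1). From now on, "table" may also refer to any real vector indexed by the entries $(j,T)$.

**Potentials.** For $U:2^V\to\mathbb R$, let $\partial_jU$ be the table with entries $U(T+j)-U(T)$ in row $j$ and zeros in the other rows. A *potential* is a table of the form $\nabla U:=\sum_j\partial_jU$. We write $x\equiv y$ if $x-y$ is a potential.

Let $C_j$ be a uniformly random environment in $E_j$, draw $X$ from that environment, and set

$$J_j(T):=n\,\mathrm{MI}(X_T;C_j),$$

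where MI is mutual information. With $\bar H(T)=\sum_kH_{p^{(k)}}(X_T)$, expanding (1) gives

$$s=-\nabla\bar H-\sum_j\partial_jJ_j\ \equiv\ -\sum_j\partial_jJ_j.\tag{2}$$

A tuple of distributions is a $\sigma$-model provided that

$$J_j(P_j+j)=J_j(P_j)\quad\text{for all }j.\tag{3}$$

Indeed, (3) says that $X_j$ is independent of $C_j$ given $X_{P_j}$, so one conditional serves all environments in $E_j$.

**Secret sharing.** We use the additive scheme of [7]. Let $F$ be a finite random variable whose law depends on the environment. For each nonempty $W\subseteq V$, choose a message $f_W(F)$ in a fixed finite abelian group. Independently for each $W$, draw uniformly random shares, one per member of $W$, subject to their sum being $f_W(F)$. Let $X_i$ be the list of shares of node $i$.

Then $X_T$ determines $F_T:=(f_W(F))_{W\subseteq T}$. Moreover, the law of $X_T$ given $F$ and the environment depends only on $F_T$, since an incomplete set of shares is uniform. Hence

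$$J_j(T)=n\,\mathrm{MI}(F_T;C_j).\tag{4}$$

Call $\mathcal U\subseteq2^V$ *$a$-admissible* if it is closed under supersets, $P_a\notin\mathcal U$, and $P_a+a\in\mathcal U$. A prefix of $\sigma$ lies in such a family exactly when it contains $a$.

Call $\mathcal A\subseteq2^{V-a}$ *convex* if it contains every set lying between two of its members. For a convex $\mathcal A$ containing $P_a$, let $\mathcal A^\uparrow$ be its closure under supersets within $V-a$, and define

$$\mathcal U(\mathcal A):=\{T+a:T\in\mathcal A^\uparrow\}\cup(\mathcal A^\uparrow\setminus\mathcal A).$$

Convexity makes this family closed under supersets. It is $a$-admissible, and

$$\partial_a\mathbf 1_{\mathcal U(\mathcal A)}=\sum_{T\in\mathcal A}e_{a,T}.\tag{5}$$

**Lemma 4 (One flag).** *For every $a$-admissible $\mathcal U$, some $\sigma$-model has table $s\equiv c\,\partial_a\mathbf 1_{\mathcal U}$.*

*Proof.* Let $F$ be the indicator of environment $k_a$, and take $f_W=F\,\mathbf 1_{\mathcal U}(W)$. By (4), $J_a=0$ and $J_j=c\,\mathbf 1_{\mathcal U}$ for $j\ne a$. Condition (3) holds by admissibility. By (2), $s\equiv-c\sum_{j\ne a}\partial_j\mathbf 1_{\mathcal U}\equiv c\,\partial_a\mathbf 1_{\mathcal U}$. $\blacksquare$

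The *spike model* of $z$ is the case $a=z$ and

$$\mathcal U=\{T:T\supseteq P_z+z\ \text{ or }\ T\not\subseteq P_z+z\}.$$

Its table is congruent to $c\,e_{z,P_z}$. Each node after $z$ determines $F$, so its marginals in environments $1$ and $k_z$ are at total variation distance one.

### A.2 Proof of Theorem 1

Fix $\sigma$ and a set $Z$ that cuts it. Let $\mathcal C$ be the convex cone of tables congruent to nonnegative combinations of tables of $\sigma$-models. Let $\mathcal K$ be the closure of

$$\mathcal C+\operatorname{span}\{e_{z,P_z}:z\in Z\}.$$

Call a table $x$ *free* if both $x$ and $-x$ lie in $\mathcal K$. The free tables form a linear space. We have three rules.

- **(R1)** If $\mathcal U$ is $a$-admissible, then $\partial_a\mathbf 1_{\mathcal U}\in\mathcal K$. This is Lemma 4.
- **(R2)** Potentials and the tables $e_{z,P_z}$, $z\in Z$, are free.
- **(R3)** If a finite sum of elements of $\mathcal K$ is free, each summand is free. This holds because $\mathcal K$ is a convex cone.

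The next lemma transfers freedom from one row to another.

**Lemma 5 (Two flags).** *Let $W\notin\mathcal U$. Suppose $\mathcal U$ and $\mathcal U\cup\{W\}$ are $a$-admissible, and that $\partial_a\mathbf 1_{\mathcal U}$ and $\partial_a\mathbf 1_{\mathcal U\cup\{W\}}$ are free. Let $b\ne a$ satisfy $W\not\subseteq P_b$ and $W\not\supseteq P_b+b$. Then $e_{b,W-b}$ is free.*

*Proof.* The family $\mathcal V=\{T:T\supsetneq W\text{ or }T\supseteq P_b+b\}$ is $b$-admissible and does not contain $W$.

Let $F_a$ be the indicator of environment $k_a$. For $|t|<1/2$, let $F_b$ be a random bit with mean $\frac12+t$ in environment $k_b$ and mean $\frac12$ in all others. Use the messages

$$f_T=\big(F_a\mathbf 1_{\mathcal U}(T),\,F_b\mathbf 1_{\mathcal V}(T)\big)\quad(T\ne W),\qquad f_W=\big(\max(F_a,F_b),\,0\big).$$

Every proper superset of $W$ lies in $\mathcal U\cap\mathcal V$, and no subset of $W$ lies in $\mathcal U\cup\mathcal V$. So each set $T$ learns exactly $f_T$.

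Consider first $T\ne W$. On $E_a$ the flag $F_a$ is constant, so $J_a(T)$ depends only on whether $T\in\mathcal V$. On $E_b$ the flag $F_b$ is a fair coin independent of the environment, so $J_b(T)=c\,\mathbf 1_{\mathcal U}(T)$. The set $W$ is not a prefix of $\sigma$, and the messages of successive prefixes change only at $a$ and $b$. Therefore (3) holds, and we have a $\sigma$-model.

Since $h'(1/2)=0$, the flag $F_b$ carries $O(t^2)$ information about the environment, whether or not $F_a$ is given. Thus, for $T\ne W$,

$$J_a(T)=O(t^2),\qquad J_j(T)=c\,\mathbf 1_{\mathcal U}(T)+O(t^2)\quad(j\ne a).$$

Now consider $W$. The bit $\max(F_a,F_b)$ has mean $1$ in environment $k_a$, mean $\frac12+t$ in $k_b$, and mean $\frac12$ elsewhere. Hence $J_a(W)=O(t^2)$ and

$$J_b(W)=c':=n\,h\big(\tfrac12+\tfrac1{2n}\big)-(n-1)\,h\big(\tfrac12\big).$$

For $j\notin\{a,b\}$, both special environments belong to $E_j$, so

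$$J_j(W)=n\,h\big(\tfrac12+\tfrac1{2n}+\tfrac tn\big)-(n-2)\,h\big(\tfrac12\big)-h\big(\tfrac12+t\big)=c'-\kappa t+O(t^2),$$

where $\kappa=\log\frac{n+1}{n-1}>0$.

Let $\delta_W$ be the set function equal to one at $W$ and zero elsewhere. By (2), the table $s_t$ of this model satisfies

$$\begin{aligned}s_t&\equiv-\sum_{j\ne a}\partial_j(c\,\mathbf 1_{\mathcal U}+c'\delta_W)+\kappa t\sum_{j\ne a,b}\partial_j\delta_W+O(t^2)\\&\equiv\partial_a\big(c\,\mathbf 1_{\mathcal U}+(c'-\kappa t)\delta_W\big)-\kappa t\,\partial_b\delta_W+O(t^2).\end{aligned}$$

The first term on the last line is free by hypothesis. Hence $-\kappa t\,\partial_b\delta_W+O(t^2)\in\mathcal K$. Divide by $|t|$ and let $t\to0$ from each side. Since $\mathcal K$ is closed, $\partial_b\delta_W=\pm e_{b,W-b}$ is free. $\blacksquare$

**Lemma 6 (Free entries).** *Let $z\in Z$ and $S=P_z$. If $T+j\not\subseteq S$ and $T\not\supseteq S+z$, then $e_{j,T}$ is free.*

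*Proof.* Let $R=V\setminus(S+z)$. The entries in question are:

- all of row $z$;
- those with $j\in S$ and $T\not\subseteq S$;
- those with $j\in R$ and $T\not\supseteq S+z$.

Sums in row $j$ range over subsets of $V-j$.

**Case 1: entries $(z,T)$ with $T$ incomparable to $S$.** Consider the families $\{T:T\subseteq S\}$, $\{T:T\supseteq S\}$, and $\{S,T\}$ for each incomparable $T$. They are convex and contain $S$, so their tables (5) lie in $\mathcal K$. The sum of these tables is $\sum_Te_{z,T}$ plus a multiple of $e_{z,S}$. This sum is free, because $\sum_Te_{z,T}=\nabla\mathbf 1\{z\in\cdot\}$. By (R3) and (R2), $e_{z,T}$ is free for every incomparable $T$, and

$$\sum_{T\supseteq S}e_{z,T}\ \text{ is free.}\tag{6}$$

**Case 2: entries $(b,W)$ with $b\in S$ and $W\cap R\ne\emptyset$.** The set $T=W-z$ omits $b$ and meets $R$, so it is incomparable to $S$. Let $\mathcal U'=\mathcal U(\{S,T\})$, formed for the node $z$. The three families

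$$\mathcal U'\setminus\{T+z\},\qquad\mathcal U',\qquad\mathcal U'\cup\{T\}$$

are $z$-admissible. Applying $\partial_z$ to their indicators gives $e_{z,S}$, $e_{z,S}+e_{z,T}$ and $e_{z,S}$, all free by Case 1. Since $W\in\{T,T+z\}$, two consecutive families differ exactly in $W$. Also $W\not\subseteq P_b$, because $W$ meets $R$, and $W\not\supseteq P_b+b$, because $b\notin W$. Lemma 5 with $a=z$ shows that $e_{b,W}$ is free.

**Case 3: entries $(z,A)$ and $(a,A+z)$ with $A\subseteq S$ and $a\in S\setminus A$.** Put

$$v_{a,A}=\sum_{T\supseteq A+z}e_{a,T},\qquad\mathcal U_{a,A}=\{T:a\in T\ \text{ or }\ T\supseteq A+z\}.$$

The family $\mathcal U_{a,A}$ is $a$-admissible because $z\notin P_a$, and $\partial_a\mathbf 1_{\mathcal U_{a,A}}\equiv-v_{a,A}$. So $-v_{a,A}\in\mathcal K$ for all such $a$ and $A$.

We use downward induction on $|A|$. For $A=S$, the only entry is $(z,S)$, which is free. Now let $A\subsetneq S$, $a\in S\setminus A$ and $B=A+a$. Then

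$$\nabla\mathbf 1\{\cdot\supseteq B+z\}=\sum_{T\supseteq B}e_{z,T}+\sum_{i\in B}v_{i,B-i}.$$

The first sum on the right is free: use (6) for $T\supseteq S$, Case 1 for incomparable $T$, and induction for $B\subseteq T\subsetneq S$. So the second sum is free. Applying (R3) to its negative shows that $v_{a,A}$ is free.

Every term of $v_{a,A}$ other than $e_{a,A+z}$ is free, by Case 2 or by induction. Hence $e_{a,A+z}$ is free.

Finally, apply Lemma 5 with $W=A+z$, $\mathcal U=\mathcal U_{a,A}\setminus\{W\}$ and $b=z$. The two required tables are congruent to $e_{a,W}-v_{a,A}$ and $-v_{a,A}$, which are free. Moreover $W\not\subseteq S$ and $W\not\supseteq S+z$. Thus $e_{z,A}$ is free, which completes the induction.

**Case 4: the remaining entries.** Define a linear involution on tables by $(\iota x)(j,T)=x(j,V\setminus(T+j))$. It satisfies

$$\iota\,\partial_jU=\partial_jU^\dagger,\qquad U^\dagger(T):=U(V)-U(V\setminus T).$$

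The map $U\mapsto U^\dagger$ exchanges indicators of $a$-admissible families for $\sigma$ with those for the reversed ordering. Two families that differ in $W$ become two families that differ in $V\setminus W$, and the two conditions on $b$ in Lemma 5 are exchanged.

Hence the cone $\iota\mathcal K$ satisfies (R1)–(R3) and the statement of Lemma 5 for the reversed ordering, in which $R$ precedes $z$. Cases 1–3 used nothing else. Applying them to $\iota\mathcal K$ and mapping back covers the entries $(z,T)$ with $T\supseteq S$, and the entries $(j,T)$ with $j\in R$ and $T\not\supseteq S+z$. $\blacksquare$

We now introduce a table that does not depend on $\sigma$ or $Z$:

$$\beta(j,T):=2^{-|T\,\triangle\,[j-1]|}.$$

**Lemma 7 (An interior point).** *There are $M_z\ge0$ such that $\beta+\sum_{z\in Z}M_ze_{z,P_z}$ lies in the interior of $\mathcal C$.*

*Proof.* For $A\subseteq V-j$, let $g_{j,A}=\sum_{T:\,T\triangle P_j\subseteq A}e_{j,T}$. The sets in this sum form a convex family containing $P_j$, so $g_{j,A}\in\mathcal C$ by (5) and Lemma 4. By Möbius inversion, the $g_{j,A}$ form a basis of the space of tables.

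Define

$$\beta'(j,T)=2^{-|P_j\triangle[j-1]|}\,2^{-|T\triangle P_j|}.$$

Since $\sum_Ag_{j,A}(j,T)=2^{d-1-|T\triangle P_j|}$, all coordinates of $\beta'$ in this basis are positive. So $\beta'\in\operatorname{int}\mathcal C$.

Consider an entry $(j,T)$ that Lemma 6 does not cover for any $z\in Z$. Then $j\notin Z$. Let $B$ be the maximal run containing $j$. If some $z\in Z$ immediately precedes $B$, then $T\supseteq P_z+z$. If some $z\in Z$ immediately follows $B$, then $T\subseteq P_z$. So $T$ and $P_j$ agree outside $B$. Since $B$ is increasing, $P_j$ and $[j-1]$ agree inside $B$. Therefore

$$|T\triangle[j-1]|=|T\triangle P_j|+|P_j\triangle[j-1]|,$$

and $\beta(j,T)=\beta'(j,T)$. It follows that $\beta-\beta'$ is free.

By the definition of $\mathcal K$, we can approximate $\beta-\beta'$ by a table $y=y_0-\sum_zM_ze_{z,P_z}$ with $y_0\in\mathcal C$, so closely that $\beta-y\in\operatorname{int}\mathcal C$. Then

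$$\beta+\sum_zM_ze_{z,P_z}=(\beta-y)+y_0\in\operatorname{int}\mathcal C.$$

Since $e_{z,P_z}\in\mathcal C$, each $M_z$ may be increased to a nonnegative value. $\blacksquare$

The next two lemmas turn interior points into exact constructions. Matúš [8] proved a result of this kind for entropy functions. We use the following consequence of Brouwer's fixed-point theorem.

**(FP)** Let $\mathcal B$ be a closed ball centered at $0$ in a Euclidean space. Let $\Phi$ be a continuous map from $[0,1]\times\mathcal B$ to that space, with $\Phi(0,y)=y$. Then $\Phi(\eta,\cdot)$ has a zero for every small enough $\eta$.

Indeed, by uniform continuity, $y\mapsto y-\Phi(\eta,y)$ maps $\mathcal B$ into itself for small $\eta$.

**Lemma 8 (Realization up to a potential).** *Let $x\in\operatorname{int}\mathcal C$. For every small enough $\varepsilon>0$, some strictly positive $\sigma$-model satisfies condition 2 of faithfulness and has table*

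$$s\equiv\varepsilon x+\sum_{z\in Z}\frac{3c}{4|Z|}\,e_{z,P_z}.\tag{7}$$

*If $Z=\{z\}$, the model also has the total variation property of Theorem 1.*

*Proof.* **Mixtures.** Take finitely many $\sigma$-models on a common alphabet, with tables $s_i$, and a probability vector $w$. The first node draws a label $\tau\sim w$, with the same law in every environment. Each node outputs $\tau$ together with a value drawn from its conditional in model $\tau$. Later nodes read $\tau$ from the first node. This defines a $\sigma$-model whose conditionals are continuous in $w$.

The label is independent of the environment and is visible at every node. Hence, for any random environment $C$,

$$\mathrm{MI}(X_T;C)=\sum_iw_i\,\mathrm{MI}_i(X_T;C).\tag{8}$$

By (2), the table of the mixture is congruent to $\sum_iw_is_i$.

**Witnesses of faithfulness.** Meek [9] proved that almost every choice of conditional probabilities on a DAG with binary variables gives a faithful distribution. For each $k\ge2$, choose a strictly positive faithful distribution for $\mathcal G_\sigma$ augmented with $\zeta_k$ alone. Use its conditional law given $\zeta_k=1$ in environment $k$, and its conditional law given $\zeta_k=0$ in all others. We call this $\sigma$-model the $k$th *witness*.

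Let $C^{1k}$ be uniform on $\{1,k\}$. An active path from $\zeta_k$ given $B$ and the other $\zeta$'s avoids those nodes, and remains active when they are deleted. So the $k$th witness satisfies

$$\mathrm{MI}(X_A;C^{1k}\mid X_B)>0\tag{9}$$

for every pair $(A,B)$ to which condition 2 applies for $k$. By (8), all these inequalities hold in any mixture that gives each witness positive weight. For a strictly positive model, they are equivalent to condition 2.

**Choosing the weights.** Collect the witnesses and the models of Lemma 4 for the tables $g_{j,A}$. Subtracting a small multiple of the sum of their tables from $x$ leaves an element of $\mathcal C$. Hence

$$x\equiv\sum_{i=1}^\ell\alpha_is_i,\qquad\alpha_i>0,$$

for a list of $\sigma$-models that includes the witnesses and whose tables span the space $\mathcal Q$ of tables modulo potentials. Let $\rho:\mathcal Q\to\mathbb R^\ell$ be a linear right inverse of $w\mapsto\sum_iw_is_i$.

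Suppose $\varepsilon\sum_i\alpha_i<1/4$. For $y$ in a small closed ball $\mathcal B\subset\mathcal Q$ centered at $0$, the weights $\varepsilon\alpha+\rho(y)$ are positive and sum to less than $1/4$. Mix the listed models with these weights. Give weight $3/(4|Z|)$ to the spike model of each $z\in Z$. Give the remaining weight to a model with constant variables, whose table is zero.

Modulo potentials, the table of this mixture is the right side of (7) plus $y$. The mixture satisfies (9). If $Z=\{z\}$, the relevant total variation distances are at least $3/4$.

**Positivity.** Replace every conditional $q$ by $(1-\eta)q+\eta\cdot\mathrm{uniform}$. For $\eta>0$, this gives a strictly positive $\sigma$-model. Let $\Phi(\eta,y)\in\mathcal Q$ be its table minus the right side of (7). Entropy is continuous on a finite simplex, so $\Phi$ is continuous, and $\Phi(0,y)=y$.

By compactness of $\mathcal B$, the inequalities (9) and the total variation bound $1/2$ hold throughout $\mathcal B$ for small $\eta$. By (FP), we can choose such an $\eta>0$ and a $y$ with $\Phi(\eta,y)=0$. $\blacksquare$

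It remains to remove the potential. For nonempty $A\subseteq V$, let $\chi_A(T)=\mathbf 1\{A\cap T\ne\emptyset\}$. If $U=\sum_A\theta_A\chi_A$, then $U(V)-U(V\setminus T)=\sum_{A\subseteq T}\theta_A$. By Möbius inversion, the $\chi_A$ form a basis of the set functions that vanish at $\emptyset$.

**Lemma 9 (Prescribed entropies).** *There is a finite alphabet with the following property. Whenever all $\theta_A\in(0,\log2)$, some strictly positive random vector $Y=(Y_1,\dots,Y_d)$ on it satisfies $H(Y_T)=\sum_A\theta_A\chi_A(T)$ for all $T$. Such a $Y$ has no nontrivial conditional independence.*

*Proof.* As in [15], take independent bits with entropies $\theta_A$ and means below $1/2$, and give the bit of $A$ to every member of $A$. This realizes the required entropies, and the law depends continuously on $\theta$. Mix the joint law with the uniform law, with weight $\eta$ on the latter. In the coordinates $\theta$, the entropy function is a continuous perturbation of the identity map. Applying (FP) on a small ball around the desired $\theta$ gives a strictly positive law with exactly the required entropies.

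For distinct $i,j\notin B$, these entropies give

$$\mathrm{MI}(Y_i;Y_j\mid Y_B)=\sum_{A\supseteq\{i,j\},\ A\cap B=\emptyset}\theta_A>0.$$

A conditional independence between two nonempty sets would imply one between two of their members, so there is none. $\blacksquare$

*Proof of Theorem 1.* There are finitely many pairs $(\sigma,Z)$. Apply Lemma 8 to the point given by Lemma 7 for each pair, with one common $\varepsilon$. Append independent uniform symbols to the variables so that all the alphabets have the same size. This changes each table by a potential only. The resulting tables are

$$\varepsilon\beta+\sum_{z\in Z}\gamma_ze_{z,P_z}+\nabla U_{\sigma,Z},\qquad\gamma_z=\varepsilon M_z+\frac{3c}{4|Z|},$$

for set functions $U_{\sigma,Z}$ with $U_{\sigma,Z}(\emptyset)=0$.

Let $U_0=\frac{\log2}2\sum_A\chi_A$. Choose an integer $L$ so large that Lemma 9 applies to $U_0+U_{\sigma,Z}/(KL)$ for every pair. Append to each model $L$ independent copies of the corresponding vector $Y$, independent of the existing variables and with the same law in all environments.

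Every distribution factorizes over a complete DAG, so the result is a strictly positive $\sigma$-model. By (1), its table has changed by $-\nabla(KL\,U_0+U_{\sigma,Z})$. It therefore equals

$$s_0+\sum_{z\in Z}\gamma_ze_{z,P_z},\qquad s_0:=\varepsilon\beta-KL\,\nabla U_0.$$

Neither $s_0$ nor the alphabet depends on $(\sigma,Z)$.

Conditional mutual information adds over independent components, so Lemma 9 gives condition 1 of faithfulness. The appended components change neither (9) nor the total variation distances. The model is thus regular. If $Z=\{z\}$, then $\gamma_z\ge3c/4\ge\frac34\log d$. $\blacksquare$

### A.3 Proof of Theorem 2

**(a)** Run the algorithm on the model with table $s_0$. Let $O$ be the event that it returns the complete DAG with order $1,\dots,d$. Then $\Pr(O)\ge1-\delta$.

Fix an entry $(z,S)$ with $S\ne[z-1]$. There are $d2^{d-1}-d$ such entries. The ordering $\sigma_{z,S}$ is not the identity. By Theorem 1, it has a regular model whose table differs from $s_0$ only at $(z,S)$.

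Use the same random choices on both models. If $O$ occurs and $(z,S)$ is not queried, the algorithm errs on the second model. This has probability at most $\delta$. Hence, on $s_0$, the entry $(z,S)$ is queried with probability at least $1-2\delta$. Summing over the entries proves (a).

**(b)** Let $Z=\{N+1,\dots,d\}$, which has $m-1$ elements. Assign each node of $[N]$ independently and uniformly to one of $m$ blocks. Let $\sigma$ list the blocks in turn, each in increasing order, with node $N+l$ between blocks $l$ and $l+1$. Then $Z$ cuts $\sigma$. Take the model of Theorem 1.

A fixed entry $(j,T)$ is altered only if $j=N+l$ for some $1\le l<m$ and $T\cap[N]$ is the union of the first $l$ blocks. Each node falls on the required side with probability $l/m$ or $1-l/m$. So the entry is altered with probability at most $(1-1/m)^N$.

Fix the algorithm's random choices, and let $\hat{\mathcal G}_0$ be its output on $s_0$. By a union bound over the queries of that run, it also outputs $\hat{\mathcal G}_0$ on the random model, except with probability at most $q(1-1/m)^N$.

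For $i<j\le N$, the true edge is $j\to i$ with probability $\frac12-\frac1{2m}$, and is $i\to j$ otherwise. So $\hat{\mathcal G}_0$ is wrong on this pair with probability at least $\frac12-\frac1{2m}$. The actual output is therefore wrong on it with probability at least $\frac12-\frac1{2m}-q(1-1/m)^N$.

Sum over the pairs and average over the random choices. The bound holds on average over the models, and hence for one of them. $\blacksquare$

### A.4 Proof of Theorem 3

Let $\bar Q=\{2,\dots,K\}$, and let $C^{1k}$ be uniform on $\{1,k\}$. By (1),

$$u(j,T,\bar Q)-u(j,T,\bar Q-k)=2\,\mathrm{MI}(X_j;C^{1k}\mid X_T),\tag{10}$$

$$u(j,T,\bar Q)-u(j,T-i,\bar Q)=\sum_{k}\mathrm{MI}_{p^{(k)}}(X_j;X_i\mid X_{T-i})\qquad(i\in T).\tag{11}$$

The quantity (10) vanishes exactly when $p^{(k)}(x_j\mid x_T)=p^{(1)}(x_j\mid x_T)$.

**Order.** Using (10) with $T=\emptyset$, compute the set $D_j$ of environments that change the marginal of $X_j$. This takes $dK$ evaluations. By the factorization and condition 2 of faithfulness, $k\in D_j$ exactly when $I_k$ contains $j$ or an ancestor of $j$.

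If $i$ is a proper ancestor of $j$, then $D_i\subsetneq D_j$, since an environment with target $\{j\}$ lies only in $D_j$. Sorting by $|D_j|$ therefore gives a topological order. Let $P_j$ be the set of predecessors of $j$ in this order.

**Parents.** Evaluate (11) with $T=P_j$ for every $i\in P_j$. This takes $d+\binom d2$ evaluations. The value is zero if $i$ is not a parent of $j$, by the factorization. It is positive if $i$ is a parent, by condition 1 of faithfulness.

**Targets.** Evaluate (10) with $T=P_j$ for every $k\ge2$. This takes $d(K-1)$ further evaluations. The value is zero if $j\notin I_k$, since the conditional of $j$ is unchanged. It is positive if $j\in I_k$, by condition 2 of faithfulness, since $\zeta_k$ is adjacent to $j$.

The total is $2dK+\binom d2$. For $K=d+1$, this equals $(5d^2+3d)/2$, which is at most $3d^2$ for $d\ge3$. $\blacksquare$
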